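\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathbb{P}_p^+}
\newcommand{\pf}{\noindent{\it Proof}: }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Limits of convex reparametrization of the Gaussian likelihood for sparse Cholesky and DAG selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CSCS method of Khare, Oh, Rahman and Rajaratnam rests on a change of parameters. In terms of the Cholesky factor of the inverse covariance matrix, the Gaussian negative log-likelihood is convex, and every directed acyclic graph (DAG) model compatible with a given ordering is a convex set. We determine how far this idea can be taken. We consider all homeomorphic parametrizations of the positive definite cone which make the negative log-likelihood convex for every dataset, and prove a splitting theorem for them. It implies that a family of DAG models can be made convex in one such parametrization if and only if the models are zero patterns of a single block Cholesky factorization. In particular, no DAG model can be added to the CSCS family, and for $p \geq 3$ variables the zero patterns of the covariance matrix, of its Cholesky factor, and of the partial autocorrelations admit no such parametrization. For $p \geq 6$ we exhibit $p!$ DAG models, with at most two parents per vertex, of which any one parametrization makes at most eight convex. We also allow any finite number of redundant parameters, provided that each model is parametrized identifiably by a convex subset. At least $p!/2^{\lfloor p/2 \rfloor}$ convex formulations of the likelihood are then still needed to cover all DAG models.
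\end{abstract}

\section{Introduction} \label{sec:intro}

\noindent
Penalized likelihood methods for covariance estimation select a model by setting some parameters to zero. The choice of parameters therefore decides both which models can be selected and whether the objective function is convex. This paper asks which families of models are compatible with convexity when the choice of parameters is left free.

Let $X$ be a $p$-variate normal vector with mean zero and inverse covariance matrix $\Omega = \Sigma^{-1}$ in the positive definite cone $\PD$. For a sample covariance matrix $S$, the negative log-likelihood is, up to constants,
$$
Q_S (\Omega) = tr (\Omega S) - \log |\Omega|.
$$
This function is convex in $\Omega$, and the graphical lasso \cite{FHT} uses that fact to select undirected graphs. Khare et al.\ \cite{KORR} write $\Omega = L^\top L$, with $L$ lower triangular with positive diagonal, and observe that $Q_S$ is also convex in $L$. Their Convex Sparse Cholesky Selection (CSCS) method penalizes the entries of $L$. It selects among the DAG models compatible with the ordering $1, \dots, p$, and does not constrain the conditional variances. Yu and Bien \cite{YB17} use the same parametrization, whose regression version appears in \cite{SBG}. Other convex parametrizations are given by the natural parameters of a regression \cite{YB19} or of a chain graph \cite{MK}.

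CSCS requires an ordering of the variables. Methods which use its objective function without one search over permutations \cite{YAZ} or impose a non-convex acyclicity constraint \cite{AZ, XTKS}. Sparsity has also been sought in $\Sigma$ \cite{BT}, in the Cholesky factor of $\Sigma$ \cite{RLZ}, and in the partial autocorrelations \cite{GDM}, and $Q_S$ is not convex in any of these. The lesson of \cite{KORR} is that non-convexity can be an accident of the coordinates. One may therefore hope that other coordinates would handle these cases, or would handle many orderings at once.

We make the question precise as follows. A {\it convex lift} is a continuous map $\theta \mapsto \Omega_\theta$ from a convex set $\Theta \subseteq \R^N$ into $\PD$ such that $Q_S (\Omega_\theta)$ is convex in $\theta$ for every positive semi-definite $S$. It is a {\it convex parametrization} if $\Theta$ is open and the map is a homeomorphism onto $\PD$. A lift {\it represents} a model $M \subseteq \PD$ if some convex subset of $\Theta$ is mapped one-to-one onto $M$. A convex parametrization represents every model obtained by setting coordinates, or linear combinations of coordinates, to zero.

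The closest earlier result is due to Evans \cite{Evans}. He shows that two models cannot both be made convex by a smooth change of coordinates if they {\it overlap}, which roughly means that they are tangent in a direction in which they do not intersect. This applies to distinct DAG models with the same skeleton. The obstruction is local and does not involve the likelihood. It disappears when redundant parameters are allowed, since structural equation coefficients make all DAG models linear at once. A second known obstruction concerns a single model: its likelihood can be multimodal \cite{DR}.

Neither obstruction settles the question. Consider the two DAGs $1 \to 3 \leftarrow 2$ and $3 \to 1 \leftarrow 4$ on four vertices. Both models are linear in $\Sigma$, and each is represented by a Cholesky parametrization. We will see that no convex parametrization represents both. The reason is global. A v-structure forces $\Theta$ to contain an entire line, and such a line forces a block triangular structure on the whole parametrization.

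Our main tool is a splitting theorem which establishes this structure without any differentiability assumption. From it we obtain a necessary and sufficient condition for a family of DAG models to be represented by one convex parametrization. The same condition classifies all collections of conditional independence statements that can serve as zero constraints. Table \ref{tab} lists some consequences.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|} \hline
{\bf Location of the zeros} & {\bf Each single zero} & {\bf All zero patterns at once} \\ \hline
$\Omega$ & + & + \\ \hline
Cholesky factor of $\Omega$, one ordering & + & + \\ \hline
Cholesky factors of $\Omega$, all orderings & + & \\ \hline
$\Sigma$ & + & \\ \hline
Cholesky factor of $\Sigma$ & + & \\ \hline
Partial autocorrelations & + & \\ \hline
\end{tabular}
\caption{Existence of a convex parametrization representing the given models, for $p \geq 3$. The entries marked ``+'' are known. For the blank entries, non-existence is proved in Section \ref{sec:models}.}
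\label{tab}
\end{table}

Section \ref{sec:structure} states the splitting theorem, and Section \ref{sec:models} gives the classification. Section \ref{sec:lower} contains lower bounds for an unknown ordering, first for parametrizations and then for lifts. The longer proofs are collected in the supplemental document which follows the references.

\section{The structure of convex parametrizations} \label{sec:structure}

\noindent
We write $\Omega [x] = x^\top \Omega x$ and $\Omega \cdot g = g^\top \Omega g$, so that $(\Omega \cdot g)[x] = \Omega [gx]$. The standard basis of $\R^p$ is $e_1, \dots, e_p$. Taking $S = 0$, and $S = c xx^\top$ with $c \to \infty$, shows that the convexity requirement on a lift is equivalent to
\begin{equation} \label{eq:C}
\Omega_\theta [x] \mbox{ is convex in } \theta \mbox{ for every } x, \mbox{ and } \log |\Omega_\theta| \mbox{ is concave in } \theta.
\end{equation}

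\subsection{Block Cholesky parametrizations}

\noindent
We first recall the natural parameters of a chain of multivariate regressions \cite{Lauritzen, MK}. A {\it ranking} is an integer valued function $h$ on $\{1, \dots, p\}$, and its level sets are called blocks. For a block $B$, let $B^-$ be the set of variables of smaller rank. Let $\Theta$ consist of the symmetric $p \times p$ matrices with $\theta_{BB}$ positive definite for every block, and put
\begin{equation} \label{eq:block}
\Omega_\theta [x] = \sum_B \theta_{BB}^{-1} \left[ \theta_{BB} x_B + \theta_{BB^-} x_{B^-} \right].
\end{equation}
Given $X_{B^-}$, the vector $X_B$ then has inverse covariance $\theta_{BB}$ and mean $-\theta_{BB}^{-1} \theta_{BB^-} X_{B^-}$. Hence (\ref{eq:block}) is a homeomorphism onto $\PD$. It satisfies (\ref{eq:C}), because $K^{-1}[z]$ is jointly convex in $(K,z)$ and $|\Omega_\theta| = \prod_B |\theta_{BB}|$. We call it the {\it block Cholesky parametrization} for $h$.

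For $a \neq b$ and a set $C$ containing neither, let $H(a,b \mid C)$ be the model in which $X_a$ and $X_b$ are independent given $X_C$. In (\ref{eq:block}), the equation $\theta_{ab} = 0$ defines $H(a,b \mid C_h (a,b))$, where
\begin{equation} \label{eq:Ch}
C_h (a,b) = \{c \neq a,b: \; h(c) \leq \max (h(a), h(b))\}.
\end{equation}
A single block gives $\theta = \Omega$. The ranking $h(i) = i$ gives $\theta_{ij} = L_{ii} L_{ij}$ for $j \leq i$, which has the same zeros as the CSCS parameter.

\subsection{A splitting theorem}

\noindent
Fix an arbitrary convex parametrization. We call a subspace $Y \subseteq \R^p$ {\it splitting} if
$$
(\Omega_\theta / Y)[x] := \min_{y \in Y} \Omega_\theta [x + y]
$$
is convex in $\theta$ for every $x$. The form $\Omega/Y$ is the inverse covariance of the image of $X$ in $\R^p/Y$. Thus a splitting subspace can be marginalized out without losing convexity of the quadratic term. The subspaces $\{0\}$ and $\R^p$ are always splitting. For CSCS, so is the span of $e_k, \dots, e_p$ for every $k$.

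A {\it shear} is a matrix $I + y \xi^\top$ with $\xi^\top y = 0$. For example, the shears $I + t e_c e_a^\top$ change the regression coefficient of $X_c$ on $X_a$ when applied to a diagonal matrix. We say that $(y, \xi)$ is {\it straight at} $\theta$ if there is a vector $d$ such that
$$
\theta + td \in \Theta \quad \mbox{and} \quad \Omega_{\theta + td} = \Omega_\theta \cdot (I + t y \xi^\top) \quad \mbox{for all } t \in \R.
$$

\begin{thm} \label{thm:split}
The following hold for every convex parametrization.
\begin{enumerate}[(i)]
\item Let $y$ and $\xi$ be non-zero with $\xi^\top y = 0$. If $(y, \xi)$ is straight at one point, then $y \in Y \subseteq \xi^\perp$ for some splitting subspace $Y$. Conversely, if such a $Y$ exists, then $(y, \xi)$ is straight at every point.
\item The splitting subspaces form a chain $\R^p = Y_0 \supset Y_1 \supset \dots \supset Y_q = \{0\}$.
\end{enumerate}
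\end{thm}

\noindent
The proof is in Sections \ref{app:prelim}--\ref{app:split}. The theorem says that if a single regression coefficient varies linearly along one line of $\Theta$, then a whole block of coefficients does so everywhere. The name is borrowed from the theorem of Cheeger and Gromoll \cite{CG}, in which one line also forces a global decomposition. Our proof uses only elementary convex analysis.

The $Y_j$ need not be coordinate subspaces, but they always rank the variables. The {\it induced ranking} of the parametrization is
\begin{equation} \label{eq:h}
h(v) = \min \{j: \; y_v = 0 \mbox{ for all } y \in Y_j\}.
\end{equation}

\section{Models which can be represented together} \label{sec:models}

\subsection{Constraints imposed by a single model}

\noindent
Two lemmas connect a represented model with the induced ranking. The first produces straight shears, and is valid for lifts.

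\begin{lemma} \label{lem:v}
Suppose that a convex lift represents $M \subseteq H(a,b \mid C)$ by the convex set $\Theta_M$. Let $\xi = e_a + e_b$ or $\xi = e_a - e_b$. Let $Y \subseteq \xi^\perp$ be a subspace such that $I \cdot (I + y \xi^\top) \in M$ for all $y \in Y$. Then the point of $\Theta_M$ corresponding to $I \cdot (I + y \xi^\top)$ is an affine function of $y \in Y$.
\end{lemma}

\noindent
The reason is that all these matrices maximize the likelihood over $M$ for a dataset in which $X_a$ and $X_b$ are collinear. The second lemma bounds ranks from above.

\begin{lemma} \label{lem:path}
Suppose that a convex parametrization represents $M \subseteq H(a,b \mid C)$. Let $a, c_1, \dots, c_k, b$ be distinct, with $k \geq 1$. Suppose that $M$ contains every $\Omega \in \PD$ whose non-zero off-diagonal entries lie on the edges of the path $a, c_1, \dots, c_k, b$. Then the induced ranking satisfies $\min_i h(c_i) \leq \max (h(a), h(b))$.
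\end{lemma}

\noindent
Both lemmas are proved in Section \ref{app:lemmas}.

\subsection{Families of DAG models}

\noindent
Let $M_G$ be the Gaussian model of a DAG $G$ on $\{1, \dots, p\}$, with unrestricted conditional variances. An interior vertex of a path is a collider if both of its edges on the path point towards it. A v-structure is a path $a \to c \leftarrow b$ with $a$ and $b$ non-adjacent.

\begin{thm} \label{thm:dag}
For any family $\mathcal{F}$ of DAGs on $\{1, \dots, p\}$, the following are equivalent.
\begin{enumerate}[(i)]
\item Some convex parametrization represents $M_G$ for every $G \in \mathcal{F}$.
\item There is a ranking $h$ such that, in every $G \in \mathcal{F}$,
\begin{enumerate}[(a)]
\item each v-structure $a \to c \leftarrow b$ has $h(c) > \max (h(a), h(b))$;
\item each chordless path $a, c_1, \dots, c_k, b$ with $k \geq 1$ and no collider has $\min_i h(c_i) \leq \max (h(a), h(b))$.
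\end{enumerate}
\item There is a block Cholesky parametrization in which, for every $G \in \mathcal{F}$, the model $M_G$ is given by the equations $\theta_{ab} = 0$ for the non-adjacent pairs of $G$.
\end{enumerate}
\end{thm}

\pf Assume (i), let $h$ be the induced ranking, and let $G \in \mathcal{F}$. For non-adjacent $a$ and $b$ we have $M_G \subseteq H(a,b \mid C)$, where $C$ is the parent set of the later of the two in a topological ordering.

Let $a \to c \leftarrow b$ be a v-structure. For $\xi = e_a \pm e_b$, all the matrices $I \cdot (I + t e_c \xi^\top)$ lie in $M_G$. By Lemma \ref{lem:v}, both pairs $(e_c, e_a \pm e_b)$ are straight at one point. Theorem \ref{thm:split} gives two nested splitting subspaces. The smaller one, say $Y_j$, contains $e_c$ and is orthogonal to $e_a$ and $e_b$. Hence $h(a), h(b) \leq j < h(c)$, which is (a). A path without colliders has the same model as the undirected path, and this model is contained in $M_G$. So (b) follows from Lemma \ref{lem:path}.

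Assume (ii). Turn the skeleton of $G$ into a chain graph $G_h$ by directing each edge towards the larger rank, and leaving edges within a block undirected. We use two standard facts about chain graphs with the Lauritzen--Wermuth--Frydenberg Markov property and positive densities. First, the model of $G_h$ is the intersection of the models $H(a,b \mid C_h (a,b))$ over the non-adjacent pairs \cite[Section 3.2.3]{Lauritzen}. Second, chain graphs with the same skeleton and the same complexes have the same model \cite{Frydenberg}. Here a complex is a chordless path $a \to c_1 - \dots - c_k \leftarrow b$ with $k \geq 1$.

By (a), every v-structure of $G$ is a complex of $G_h$. Conversely, by (b), a complex of $G_h$ has a collider $c_i$ in $G$. By (a), both neighbours of $c_i$ on the path have smaller rank, so $k = 1$ and the complex is a v-structure of $G$. Thus $G$ and $G_h$ have the same model, which proves (iii). Finally, (iii) implies (i) because zero patterns are convex sets. \epf

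For the two DAGs in the introduction, condition (a) requires both $h(1) < h(3)$ and $h(3) < h(1)$. The theorem also shows that the family handled by CSCS cannot be enlarged.

\begin{cor} \label{cor:max}
If a convex parametrization represents all zero patterns of the Cholesky factor $L$, then it represents no other DAG model.
\end{cor}

\pf Apply Theorem \ref{thm:dag} to the family of all DAGs whose models are represented. For $a < b$, it contains the complete DAG in the ordering $1, \dots, p$ with the arrow $a \to b$ removed. Condition (a) gives $h(c) > \max (h(a), h(b))$ whenever $a < b < c$. Hence $C_h (a,b) = \{1, \dots, b-1\} \setminus \{a\}$, so the zeros of (\ref{eq:block}) for this $h$ are those of $L$. The proof of (iii) now shows that every represented DAG model is a zero pattern of $L$. \epf

\subsection{Comparison with other notions of sparsity}

\noindent
In each row of Table \ref{tab}, a zero in position $(a,b)$ means that $X_a$ and $X_b$ are independent given some set of variables. We can now say which choices of conditioning sets are compatible with convexity.

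\begin{thm} \label{thm:ci}
A collection of models $H(a_i, b_i \mid C_i)$ is represented by one convex parametrization if and only if there is a ranking $h$ with $C_i = C_h (a_i, b_i)$ for all $i$.
\end{thm}

\pf Order the variables as $C$, $a$, $b$, followed by the rest. Then $H(a,b \mid C)$ is the model of the complete DAG with $a \to b$ removed. Its only chordless paths with an interior vertex are the paths $a,c,b$, and $c$ is a collider exactly when $c \notin C$. So (a) and (b) of Theorem \ref{thm:dag} together say that $C = C_h (a,b)$. \epf

In particular, the sets $C_i \cup \{a_i, b_i\}$ must be nested, and no convex parametrization represents two different models of the form $H(a,b \mid \emptyset)$. Let $p \geq 3$. The zero patterns of $\Sigma$, and those of its lower triangular Cholesky factor, include $H(1,2 \mid \emptyset)$ and $H(1,3 \mid \emptyset)$. So do the DAG models taken over all orderings. The zero patterns of the partial autocorrelations include $H(1,2 \mid \emptyset)$ and $H(2,3 \mid \emptyset)$. This accounts for all the blank entries in Table \ref{tab}.

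\section{Lower bounds for an unknown ordering} \label{sec:lower}

\noindent
Exchanging the first two variables does not change the CSCS family. Hence $p!/2$ Cholesky parametrizations represent all DAG models. We show that no choice of convex parametrizations improves on this by more than a factor of four, even for very sparse graphs. Let $G_p$ be the DAG in which $1,2,3$ have no parents, and each $k \geq 4$ has the parents $k-1$ and $k-3$.

\begin{thm} \label{thm:sparse}
Let $p \geq 6$. The relabellings of $G_p$ give $p!$ distinct models. A convex parametrization represents at most eight of them, and a Cholesky parametrization represents exactly eight. Hence at least $p!/8$ convex parametrizations are needed to represent them all.
\end{thm}

\pf Every edge joins vertices of opposite parity, so every arrow of $G_p$ belongs to a v-structure. DAGs with the same model have the same skeleton and v-structures \cite{VP}. So two relabellings have the same model only if they are the same DAG. An automorphism of $G_p$ fixes the directed path $4, 5, \dots, p$. It then fixes the parent $2$ of $5$ and the parent $3$ of $6$, so it is the identity. This gives $p!$ distinct models.

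A topological ordering of $G_p$ ends with $5, \dots, p$, and begins with $1,2,3,4$ arranged so that $1$ and $3$ precede $4$. There are eight such orderings. Equivalently, a given total order is topological for exactly eight relabellings. Given a convex parametrization, apply Theorem \ref{thm:dag} to the relabellings it represents, and refine $h$ to a total order. By condition (a), this order is topological for each of them. \epf

One might try to escape this bound by using redundant parameters, such as one coordinate for each ordered pair of variables. To treat this case, split $\{1, \dots, p\}$ into an ordered list of $\lfloor p/2 \rfloor$ pairs, followed by a singleton if $p$ is odd. Draw an arrow from each vertex to all vertices in later groups. We call the result a {\it paired} DAG. There are $p!/2^{\lfloor p/2 \rfloor}$ paired DAGs.

\begin{thm} \label{thm:lift}
Let $p \geq 3$, and consider a convex lift of any finite dimension $N$.
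\begin{enumerate}[(i)]
\item It represents the model of at most one paired DAG. Hence at least $p!/2^{\lfloor p/2 \rfloor}$ convex lifts are needed to represent all DAG models.
\item It fails to represent the model of some DAG with just two arrows $a \to c \leftarrow b$.
\end{enumerate}
\end{thm}

\noindent
The proof is in Section \ref{app:lift}. The theorem is consistent with the convexity of $tr (\Gamma^\top \Gamma S) - 2 \sum_i \log \Gamma_{ii}$ over all square matrices $\Gamma$ with positive diagonal, which is used in \cite{AZ, XTKS}. That function equals $Q_S (\Gamma^\top \Gamma)$ when the support of $\Gamma$ is acyclic, but not in general, so it does not define a lift.

\section{Discussion}

\noindent
We have studied the change of variables behind CSCS among all changes of variables which make the Gaussian negative log-likelihood convex. The conclusions are as follows.
\begin{enumerate}[(a)]
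\item For families of DAG models, and for collections of single conditional independence statements, block Cholesky parametrizations achieve everything that a convex parametrization can (Theorems \ref{thm:dag} and \ref{thm:ci}).
\item The CSCS family of DAG models is maximal (Corollary \ref{cor:max}).
\item Without an ordering, the number of convex parametrizations needed to represent all DAG models lies between $p!/8$ and $p!/2$ for $p \geq 6$. Redundant parameters save at most an exponential factor (Theorems \ref{thm:sparse} and \ref{thm:lift}).
\end{enumerate}

\noindent
These statements concern the exact likelihood, convexity for every dataset, and models represented by convex sets. They are not bounds on computational complexity. They do not exclude other loss functions, convex relaxations, penalties which select curved subsets of $\Theta$, or convexity on a data-dependent region as in \cite{ZUR}. We have also not classified the single models, defined by several conditional independence statements, which some convex parametrization represents. It remains open whether all of these are chain graph models.

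\newpage
\appendix
\section*{Supplemental Document}

\section{Preliminary lemmas} \label{app:prelim}

\noindent
Let $\Theta^\circ$ be the relative interior of $\Theta$. We call a function $f$ {\it invariant along} $d$ if $\theta + td \in \Theta^\circ$ and $f(\theta + td) = f(\theta)$ for all $\theta \in \Theta^\circ$ and $t \in \R$. Such directions form a linear space. The first lemma is a standard fact about recession directions \cite[Section 8]{Rock}.

\begin{lemma} \label{lem:line}
Let $f$ be convex on $\Theta$. Suppose that $\theta_k$ is bounded, $\theta_k \pm d_k \in \Theta$, and $f(\theta_k \pm d_k)$ is bounded above. If $\|d_k\| \to \infty$ and $d_k/\|d_k\| \to d$, then $f$ is invariant along $d$. In particular, $f$ is invariant along the direction of any line in $\Theta$ on which it is bounded above.
\end{lemma}

\pf Fix $\theta \in \Theta^\circ$ and $t > 0$. Put $\lambda_k = t/\|d_k\|$, and define $\theta_k^\pm$ by
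$$
\theta \pm td = (1 - \lambda_k) \theta_k^\pm + \lambda_k (\theta_k \pm d_k).
$$
Then $\theta_k^\pm \to \theta$ within the affine hull of $\Theta$. Hence $\theta \pm td \in \Theta^\circ$, and $f(\theta \pm td) \leq f(\theta)$ by continuity of $f$ on $\Theta^\circ$. Convexity forces equality. \epf

Fix $\xi \neq 0$ and a basis of $R = \xi^\perp$. For $\Omega \in \PD$, let $K$ be its restriction to $R$, and let $m$ minimize $\Omega [x]$ subject to $\xi^\top x = 1$. Then $m$ is $\Omega$-orthogonal to $R$, so
\begin{equation} \label{eq:dec}
\Omega [x] = \Omega [m] (\xi^\top x)^2 + K [x - (\xi^\top x) m], \qquad |\Omega| = c \, \Omega [m] \, |K|,
\end{equation}
where $c > 0$ depends only on $\xi$ and the basis.

\begin{lemma} \label{lem:shear}
Let $F_\theta$ be quadratic forms indexed by a convex set, with $F_\theta [x]$ convex in $\theta$ for each $x$.
\begin{enumerate}[(a)]
\item If $\Omega, \Omega' \in \PD$ have the same determinant and the same restriction to $\xi^\perp$, then $\Omega' = \Omega \cdot (I + y \xi^\top)$ for a unique $y \in \xi^\perp$. This $y$ is continuous in $(\Omega, \Omega')$.
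\item If $F_\theta [x]$ is constant in $\theta$ for some $x$, then $x^\top F_\theta x'$ is affine in $\theta$ for every $x'$.
\item If the $F_\theta$ lie in $\PD$ and have constant determinant and constant restriction to $\xi^\perp$, then for any $\theta_0$ we have $F_\theta = F_{\theta_0} \cdot (I + y(\theta) \xi^\top)$, with $y(\theta) \in \xi^\perp$ affine in $\theta$.
\end{enumerate}
\end{lemma}

\pf Part (a) follows from (\ref{eq:dec}), with $y = m - m'$. For (b), the form $(1 - \lambda) F_\theta + \lambda F_{\theta'} - F_{(1-\lambda) \theta + \lambda \theta'}$ is positive semi-definite and vanishes at $x$, so $x$ is in its kernel. For (c), let $m$ be the minimizer for $F_{\theta_0}$. The vector given by (a) satisfies $x^\top F_\theta m = x^\top F_{\theta_0} y(\theta)$ for all $x \in \xi^\perp$. The left side is affine by (b), and hence so is $y(\theta)$. \epf

We say that $\Omega'$ is {\it $\delta$-close} to $\Omega$ if $(1 - \delta) \Omega \preceq \Omega' \preceq (1 + \delta) \Omega$. This relation is preserved by $\Omega \mapsto \Omega \cdot g$. For a convex parametrization, let $\vartheta: \PD \to \Theta$ be the inverse map.

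\begin{lemma} \label{lem:extra}
In a convex parametrization, let $\Omega_{\theta + d}$ be $\delta$-close to $\Omega_\theta$, where $0 < \delta \leq 1/2$. Then both points $\theta' = \theta \pm d/(2 \delta)$ lie in $\Theta$ and satisfy $\frac{1}{2} \Omega_\theta \preceq \Omega_{\theta'} \preceq 4^p \Omega_\theta$. Consequently $\vartheta$ is locally Lipschitz.
\end{lemma}

\pf Suppose that $t \notin (0,1)$, $|t| \leq 1/(2\delta)$ and $\theta + td \in \Theta$. By (\ref{eq:C}),
$$
\Omega_{\theta + td} \succeq \Omega_\theta + t (\Omega_{\theta + d} - \Omega_\theta) \succeq \tfrac{1}{2} \Omega_\theta,
\qquad
\log \frac{|\Omega_{\theta + td}|}{|\Omega_\theta|} \leq t \log \frac{|\Omega_{\theta + d}|}{|\Omega_\theta|} \leq p \log 2,
$$
where we used $|\log (1 \pm \delta)| \leq 2 \delta \log 2$. So the eigenvalues of $\Omega_\theta^{-1} \Omega_{\theta + td}$ lie in $[1/2, 4^p]$. These bounds confine $\theta + td$ to a compact subset of $\Theta$, since $\vartheta$ is continuous. The open interval $\{t: \theta + td \in \Theta\}$, which contains $[0,1]$, must therefore contain $\pm 1/(2 \delta)$. The same bounds show that $\|d\|/\delta$ is bounded when $\Omega_\theta$ ranges over a compact set. \epf

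\section{The space of straight shears is constant} \label{app:const}

\noindent
Fix a convex parametrization and $\xi \neq 0$. Let $K_\theta$ be the restriction of $\Omega_\theta$ to $R = \xi^\perp$. Let $E$ be the space of directions along which $K_\theta$ and $|\Omega_\theta|$ are invariant, and put $r = \dim E$. By Lemma \ref{lem:shear},
\begin{equation} \label{eq:A}
\Omega_{\theta + d} = \Omega_\theta \cdot \left( I + (A_\theta d) \xi^\top \right) \qquad (d \in E),
\end{equation}
where $A_\theta: E \to R$ is linear and continuous in $\theta$. It is injective because the parametrization is. Shears with the same $\xi$ compose by adding their vectors, so $A_\theta$ is invariant along $E$. Put $Z_\theta = A_\theta E$.

\begin{lemma} \label{lem:const}
The subspace $Z_\theta$ does not depend on $\theta$.
\end{lemma}

\noindent
To prove this, we move far out along a straight shear and find new lines in $\Theta$. The idea of gaining invariance by such a displacement is suggested by the Mautner phenomenon \cite{Mautner}. We then count the new lines at two different points.

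\medskip

\pf {\it Step 1 (two convex functions).} Let $x \in R$ and $\xi^\top x_0 = 1$. By (\ref{eq:A}),
$$
\Omega_{\theta + d/\epsilon} [x + \epsilon x_0] = \Omega_\theta [x + \epsilon x_0 + A_\theta d].
$$
Letting $\epsilon \to 0$ shows that
\begin{equation} \label{eq:joint}
K_\theta [x + A_\theta d] \mbox{ is jointly convex in } (\theta, d) \in \Theta \times E.
\end{equation}
Minimizing over $d$, we see that $K_\theta^* [x] := \min_{z \in Z_\theta} K_\theta [x + z]$ is convex in $\theta$. The form $K_\theta^*$ is positive semi-definite with kernel $Z_\theta$. The form $K_\theta - K_\theta^*$ is positive semi-definite of rank $r$. Its kernel is the $K_\theta$-orthogonal complement $W_\theta$ of $Z_\theta$ in $R$.

\medskip

\noindent
{\it Step 2 (a limiting map).} Fix $\theta_0 \in \Theta$ and $y \in Z_{\theta_0}$, and write $P_0 = \Omega_{\theta_0}$. Let $\pi$ be the projection along $E$ onto $\theta_0 + E^\perp$. It maps $\Theta$ into $\Theta$. For $T > 0$, put $g_T = I + T y \xi^\top$ and
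$$
\Psi_T (P) = \pi \, \vartheta (P \cdot g_T) \qquad (P \in \PD).
$$
Then $\Psi_T (P_0) = \theta_0$. The matrix at $\Psi_T (P)$ has the same determinant and the same restriction to $R$ as $P$.

Call a compact set $\mathcal{C} \subset \PD$ {\it good} if $\bigcup_T \Psi_T (\mathcal{C})$ lies in a compact subset of $\Theta$. Let $\mathcal{C}$ be good, let $P \in \mathcal{C}$, and let $P'$ be $\delta$-close to $P$ with $0 < \delta \leq 1/2$. Put
$$
d = \frac{\Psi_T (P') - \Psi_T (P)}{2 \delta} \in E^\perp.
$$
Apply Lemma \ref{lem:extra} to $P \cdot g_T$ and $P' \cdot g_T$, and then apply $\pi$. We find that $\Psi_T (P) \pm d \in \Theta$. At these two points, $K \preceq 4^p P|_R$ and the determinant is at least $2^{-p} |P|$. If $d$ were unbounded over all choices of $T, P, P', \delta$, then Lemma \ref{lem:line}, applied to each $K_\theta [x]$ and to $-\log |\Omega_\theta|$, would give a unit vector in $E \cap E^\perp$. Hence
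\begin{equation} \label{eq:lip}
\|\Psi_T (P') - \Psi_T (P)\| \leq \kappa_{\mathcal{C}} \, \delta,
\end{equation}
with $\kappa_{\mathcal{C}}$ independent of $T$.

For $\delta = 1/4$, the point $\Psi_T (P')$ is the midpoint of $\Psi_T (P)$ and $\Psi_T (P) + d$. The first of these lies in a compact subset of $\Theta$, and the second in a compact subset of its closure. Such midpoints form a compact subset of $\Theta$. So the matrices which are $1/4$-close to a member of $\mathcal{C}$ again form a good set. Starting from $\{P_0\}$, after $k$ steps we reach all matrices between $(4/5)^k P_0$ and $(5/4)^k P_0$. Thus every compact set is good.

By (\ref{eq:lip}) and the Arzel\`a--Ascoli theorem, $\Psi_T$ converges locally uniformly, along some sequence $T \to \infty$, to a locally Lipschitz map $\Psi: \PD \to \Theta$. It satisfies
\begin{equation} \label{eq:Psi}
\Psi (P_0) = \theta_0, \qquad K_{\Psi (P)} = P|_R, \qquad |\Omega_{\Psi (P)}| = |P|, \qquad y \in Z_{\Psi (P)}.
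\end{equation}
Only the last claim needs proof. By Lemma \ref{lem:shear}(a), the matrix at $\Psi_T (P)$ is $P \cdot (I + w_T \xi^\top)$ with $w_T$ bounded. Since $\vartheta (P \cdot g_T) - \Psi_T (P) \in E$, we have $Ty - w_T \in Z_{\Psi_T (P)}$. Divide by $T$ and use the continuity of $Z_\theta$.

We need one more property of $\Psi$. Any $P, P' \in \PD$ are joined by a family $\Xi_\lambda \in \PD$, $0 \leq \lambda \leq 1$, with $\Xi_0 = P$ and $\Xi_1 = P'$, such that
\begin{equation} \label{eq:Xi}
\Xi_\lambda [x] \mbox{ is convex in } \lambda, \quad \log |\Xi_\lambda| \mbox{ is concave}, \quad \Psi (\Xi_\lambda) = (1 - \lambda) \Psi (P) + \lambda \Psi (P').
\end{equation}
Indeed, take the matrices along the segment from $\vartheta (P \cdot g_T)$ to $\vartheta (P' \cdot g_T)$, and act on them by $g_T^{-1}$. They satisfy (\ref{eq:Xi}) with $\Psi_T$ in place of $\Psi$. They lie in the compact set where $\Xi \preceq P + P'$ and $|\Xi| \geq \min (|P|, |P'|)$. Uniformly bounded convex functions on $[0,1]$ have a pointwise convergent subsequence, so we may pass to the limit.

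\medskip

\noindent
{\it Step 3 (new lines).} Let $\eta$ be orthogonal to $Z_{\theta_0}$ but not to $R$, and put $R' = R \cap \eta^\perp$. We claim that $\Theta$ contains points $\theta_s = \theta_0 + sv$, $s \in \R$, with
\begin{equation} \label{eq:new}
K_{\theta_s} [x] = K_{\theta_0} [x + s (\eta^\top x) y] \;\; (x \in R), \qquad |\Omega_{\theta_s}| = |P_0|, \qquad y \in Z_{\theta_s}.
\end{equation}
Let $m$ be the minimizer in (\ref{eq:dec}) for $P_0$. Subtracting a multiple of $\xi$ from $\eta$ does not affect the claim, so we may assume $\eta^\top m = 0$. Put $P_s = P_0 \cdot (I + s y \eta^\top)$ and $\theta_s = \Psi (P_s)$. Then (\ref{eq:new}) follows from (\ref{eq:Psi}). It remains to show that $\theta_s$ is affine in $s$.

Fix $s$, join $P_0$ to $P_s$ as in (\ref{eq:Xi}), and put $\phi_\lambda = (1 - \lambda) \theta_0 + \lambda \theta_s$. Then $\Xi_\lambda |_R = K_{\phi_\lambda}$. Choose $d \in E$ with $A_{\theta_s} d = -sy$. The function in (\ref{eq:joint}) equals $K_{\theta_0} [x]$ both at $(\theta_0, 0)$ and at $(\theta_s, (\eta^\top x) d)$. Therefore
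$$
\widetilde{K}_\lambda [x] := K_{\phi_\lambda} \left[ x + \lambda (\eta^\top x) A_{\phi_\lambda} d \right] \leq K_{\theta_0} [x] \qquad (x \in R).
$$
Since $\eta^\top A_{\theta_0} d = 0$ and $A_\theta$ is continuous, as $\lambda \to 0$ we have
$$
|\widetilde{K}_\lambda| = |K_{\phi_\lambda}| \left( 1 + \lambda \eta^\top A_{\phi_\lambda} d \right)^2 = |K_{\phi_\lambda}| (1 + o(\lambda)).
$$
By (\ref{eq:Xi}) and (\ref{eq:dec}),
$$
1 \leq \frac{|\Xi_\lambda|}{|P_0|} \leq \frac{\Xi_\lambda [m]}{P_0 [m]} \cdot \frac{|\widetilde{K}_\lambda|}{|K_{\theta_0}|} \, (1 + o(\lambda)).
$$
Both ratios on the right are at most $1$, the first because $P_s [m] = P_0 [m]$. Hence all three ratios are $1 + o(\lambda)$. Together with $\widetilde{K}_\lambda \preceq K_{\theta_0}$, this gives $\widetilde{K}_\lambda = K_{\theta_0} + o(\lambda)$.

On $R'$, the forms $\widetilde{K}_\lambda$ and $\Xi_\lambda$ agree. So the convex functions $-\log |\Xi_\lambda|$, $\Xi_\lambda [m]$, and $\Xi_\lambda [x]$ for $x \in R'$, all have right derivative zero at $\lambda = 0$. Each takes equal values at $0$ and $1$, so each is constant. Now $\eta^\perp = R' \oplus \R m$. By Lemma \ref{lem:shear}(b), the restriction of $\Xi_\lambda$ to $\eta^\perp$ is affine in $\lambda$. It has equal end values, so it is constant. Lemma \ref{lem:shear}(c) then gives $\Xi_\lambda = P_{\lambda s}$, and therefore $\theta_{\lambda s} = \phi_\lambda$.

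It follows that $\theta_{\pm s} = \theta_0 + s v_\pm$ for all $s \geq 0$ and some vectors $v_\pm$. Finally, join $P_{-s}$ to $P_s$ as in (\ref{eq:Xi}). The midpoint satisfies $\Xi_{1/2} \preceq P_0 + O(s^2)$ and $|\Xi_{1/2}| \geq |P_0|$, so $\Xi_{1/2} = P_0 + O(s^2)$ as $s \to 0$. Since $\Psi$ is locally Lipschitz, $s (v_+ + v_-) = O(s^2)$. Thus $v_- = -v_+$, and the claim is proved.

\medskip

\noindent
{\it Step 4 (a dimension count).} Since $\Theta$ is connected, it suffices to show that $Z_\theta$ is constant near $\theta_0$. For $\theta'$ near $\theta_0$ we have $Z_{\theta_0} + W_{\theta'} = R$. Suppose that $Z_{\theta'} \neq Z_{\theta_0}$ for such a $\theta'$. Choose $\eta$ orthogonal to $Z_{\theta_0}$ but not to $Z_{\theta'}$, and put $R' = R \cap \eta^\perp$. Then $R' + W_{\theta'} = R$, so there is $x_1 \in W_{\theta'}$ with $\eta^\top x_1 = 1$. Let $F \supseteq E$ be the space of directions along which $|\Omega_\theta|$, $K_\theta |_{R'}$ and $K_\theta^*$ are all invariant.

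We first bound $\dim (F/E)$ from below, working at $\theta_0$. For each $y \in Z_{\theta_0}$, the points in (\ref{eq:new}) have constant determinant and constant restriction to $R'$. They also satisfy
$$
K_{\theta_s}^* [x] \leq K_{\theta_s} [x - s (\eta^\top x) y] = K_{\theta_0} [x].
$$
By Lemma \ref{lem:line}, their direction $v$ lies in $F$. Now send each $v \in F$ to the functional $x \mapsto x^\top (K_{\theta_0 + v} - K_{\theta_0}) x_1$ on $R'$. This map is linear by Lemma \ref{lem:shear}(b), and it vanishes on $E$. By (\ref{eq:new}), its image contains $x \mapsto x^\top K_{\theta_0} y$ for every $y \in Z_{\theta_0} \subseteq R'$. Hence $\dim (F/E) \geq r$.

We next work at $\theta'$. For $v \in F$, let $N_v = K_{\theta' + v} - K_{\theta' + v}^*$. This form is positive semi-definite of rank $r$. Since $K^*$ is invariant along $v$, the form $N_v$ is positive definite on $Z_{\theta'}$ and agrees with $N_0$ on $R'$. Its restriction to $R'$ already has rank $r$, because $R' + W_{\theta'} = R$. So its kernel contains $x_1 - w'$ for some $w' \in R'$. Let $w$ be the component of $w'$ in $Z_{\theta'}$ under the decomposition $R = Z_{\theta'} \oplus W_{\theta'}$. For $x' \in R'$ and $\alpha \in \R$,
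$$
N_v [x' + \alpha x_1] = N_v [x' + \alpha w'] = N_0 [x' + \alpha w'] = N_0 [x' + \alpha x_1 + \alpha w].
$$
In other words,
\begin{equation} \label{eq:N}
N_v [x] = N_0 [x + (\eta^\top x) w] \qquad (x \in R).
\end{equation}
In particular $x'^\top N_v x_1 = x'^\top N_0 w$ for $x' \in R'$. These equations determine $w \in Z_{\theta'}$, and by Lemma \ref{lem:shear}(b) they show that $w$ is linear in $v$.

If $\eta^\top w \neq 0$, rescale $v$ so that $\eta^\top w = -1$. Then (\ref{eq:N}) gives $N_v [w] = 0$, which is impossible for non-zero $w \in Z_{\theta'}$. So $w$ lies in $Z_{\theta'} \cap \eta^\perp$, a space of dimension $r-1$. If $w = 0$, then $K_{\theta' + tv}$ is constant in $t$, and $v \in E$ by Lemma \ref{lem:line}. Hence $\dim (F/E) \leq r - 1$, a contradiction. \epf

\section{Proof of Theorem \ref{thm:split}} \label{app:split}

\noindent
{\it Part (i).} Let $(y, \xi)$ be straight at $\theta$, with direction $d$. By Lemma \ref{lem:line} we have $d \in E$, so $y = A_\theta d$. Thus $y$ belongs to the fixed subspace $Y = Z_\theta \subseteq \xi^\perp$ of Lemma \ref{lem:const}. If $\xi^\top x \neq 0$, then (\ref{eq:A}) gives
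$$
(\Omega_\theta / Y)[x] = \min_{d \in E} \Omega_{\theta + d} [x],
$$
which is convex in $\theta$. The remaining $x$ are handled by taking limits. So $Y$ is splitting.

Conversely, let $Y$ be splitting with $y \in Y \subseteq \xi^\perp$, and let $P_0 \in \PD$. The matrices $P_t = P_0 \cdot (I + t y \xi^\top)$ have the same restriction to $Y$, the same quotient by $Y$, and the same determinant. On the convex hull of the points $\vartheta (P_t)$ we therefore have
$$
\Omega_\theta |_Y \preceq P_0 |_Y, \qquad \Omega_\theta / Y \preceq P_0 / Y, \qquad |\Omega_\theta| \geq |P_0|.
$$
The determinant of $\Omega$ is a fixed multiple of the product of the determinants of $\Omega|_Y$ and of $\Omega/Y$ on $\R^p/Y$. So all three relations are equalities. By Lemma \ref{lem:shear}(b), for each $z \in Y$ the vector $\Omega_\theta z$ is affine on this hull. The vector $P_t z$ is affine in $t$. A matrix in $\PD$ is determined by its action on $Y$ and its quotient by $Y$. Hence the matrix at $(1 - \lambda) \vartheta (P_s) + \lambda \vartheta (P_t)$ is $P_{(1 - \lambda) s + \lambda t}$, and $\vartheta (P_t)$ is affine in $t$.

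\medskip

\noindent
{\it Part (ii).} Suppose that $Y$ and $Y'$ are splitting, with $y \in Y \setminus Y'$ and $y' \in Y' \setminus Y$. Choose $\xi \perp Y$ and $\xi' \perp Y'$ with $\xi^\top y' = \xi'^\top y = 1$. Let $\Pi$ be the orthogonal projection onto $\{y, y'\}^\perp$, and put $P = \xi \xi^\top + \xi' \xi'^\top + \Pi$. Then $P \in \PD$, $Py = \xi'$ and $Py' = \xi$. It follows that
\begin{align*}
P \cdot (I + t y \xi^\top) &= P + t (\xi \xi'^\top + \xi' \xi^\top) + t^2 \xi \xi^\top, \\
P \cdot (I + t y' \xi'^\top) &= P + t (\xi \xi'^\top + \xi' \xi^\top) + t^2 \xi' \xi'^\top.
\end{align*}
By (i), these curves are the images of lines $\vartheta (P) + td$ and $\vartheta (P) + td'$. They differ by $O(t^2)$ and $\vartheta$ is locally Lipschitz, so $d = d'$. The curves then coincide, which is false because $\xi^\top y = 0$ and $\xi'^\top y = 1$. \epf

\section{Proofs of Lemmas \ref{lem:v} and \ref{lem:path}} \label{app:lemmas}

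\noindent
{\it Proof of Lemma \ref{lem:v}}: For $\xi = e_a \pm e_b$, let $S = I \mp (e_a e_b^\top + e_b e_a^\top)$. This matrix is positive semi-definite, with range $\xi^\perp$ and trace $p$. Let $D$ be the complement of $C \cup \{a,b\}$. A density in $H(a,b \mid C)$ factors as
$$
f(x_C) \, f(x_a \mid x_C) \, f(x_b \mid x_C) \, f(x_D \mid x_C, x_a, x_b).
$$
Under $N(0,S)$, each of the four corresponding laws is standard normal. So the expected logarithm of each factor under $N(0,S)$ is maximized by the standard normal density. Hence $Q_S (\Omega) \geq Q_S (I) = p$ for all $\Omega \in M$.

Let $\mathcal{C} \subseteq \Theta_M$ be the convex hull of the points corresponding to $I \cdot (I + y \xi^\top)$, $y \in Y$. By (\ref{eq:C}), on $\mathcal{C}$ we have $|\Omega_\theta| \geq 1$, and $\Omega_\theta [x] \leq \|x\|^2$ for $x \in \xi^\perp$. Any strict inequality here would give $Q_S (\Omega_\theta) < p$. So equality holds, and Lemma \ref{lem:shear}(c) gives $\Omega_\theta = I \cdot (I + y(\theta) \xi^\top)$ with $y(\theta)$ affine on $\mathcal{C}$. This map is onto $Y$. It is one-to-one because the lift is one-to-one on $\Theta_M$. Its inverse is therefore affine. \epf

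\noindent
{\it Proof of Lemma \ref{lem:path}}: Put $j = \max (h(a), h(b))$, and suppose that $h(c_i) > j$ for all $i$. Every vector of $Y = Y_j$ vanishes in the coordinates $a$ and $b$, while none of the coordinates $c_i$ vanishes identically on $Y$. Choose $y \in Y$ with $y_{c_i} \neq 0$ for all $i$. For $\epsilon > 0$, define new coordinates $u$ by
$$
u_a = x_a, \quad u_b = x_b, \quad u_{c_1} = \frac{x_{c_1}}{y_{c_1}}, \quad
u_{c_i} = \frac{1}{\epsilon} \left( \frac{x_{c_i}}{y_{c_i}} - \frac{x_{c_{i-1}}}{y_{c_{i-1}}} \right) \;\; (2 \leq i \leq k),
$$
and $u_v = \epsilon x_v$ for every other $v$. Put
$$
P_\pm [x] = \|u\|^2 \pm \left( \frac{x_a x_{c_1}}{y_{c_1}} + \frac{x_b x_{c_k}}{y_{c_k}} \right).
$$
As $\epsilon \to 0$, these forms converge in the coordinates $u$ to $\|u\|^2 \pm (u_a + u_b) u_{c_1}$, which is positive definite with determinant $1/2$. In the coordinates $x$, their off-diagonal entries lie on the path. So $P_\pm \in M$ for small $\epsilon$. Moreover, with $x_0 = (e_a + e_b)/2$,
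$$
(P_\pm / Y)[x_0] \leq P_\pm [x_0 \mp y/2] = \tfrac{1}{4} + O(\epsilon^2).
$$

Let $\Xi \in M$ be the matrix at the midpoint of $\vartheta (P_+)$ and $\vartheta (P_-)$. Let $X$ have inverse covariance $\Xi$, let $U$ be $X$ in the new coordinates, and let $V$ be the covariance matrix of $U$. By (\ref{eq:C}), $V \succeq I$ and $|V| \leq 2 + o(1)$. Since $Y$ is splitting,
$$
\frac{1}{Var (X_a + X_b)} = \min_{x_a + x_b = 1} \Xi [x] \leq (\Xi / Y)[x_0] \leq \tfrac{1}{4} + o(1).
$$
Put $z = (e_a + e_b)/\sqrt{2}$. The positive semi-definite matrix $V - I$ satisfies $(V - I)[z] \geq 1 - o(1)$ and $tr (V - I) \leq |V| - 1 \leq 1 + o(1)$. Hence $V \to I + zz^\top$.

The vector $X_C$ is a linear function of the coordinates of $U$ other than $U_a$ and $U_b$. So the variances of $E[X_a \mid X_C]$ and $E[X_b \mid X_C]$ tend to zero, and the conditional covariance of $X_a$ and $X_b$ given $X_C$ tends to $1/2$. This contradicts $\Xi \in H(a,b \mid C)$. \epf

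\section{Proof of Theorem \ref{thm:lift}} \label{app:lift}

\noindent
Fix a convex lift and $1 \leq r < p$. Say that $\xi \neq 0$ has {\it depth at least} $r$ if there are a subspace $Y \subseteq \xi^\perp$ of dimension at least $r$ and an affine map $y \mapsto \theta_* + Jy$ from $Y$ into $\Theta$ with
$$
\Omega_{\theta_* + Jy} = I \cdot (I + y \xi^\top).
$$
The point $\theta_*$ may depend on $\xi$. Let $U_r$ be the span of all vectors of depth at least $r$.

\begin{lemma} \label{lem:depth}
$\dim U_r \leq p - r$.
\end{lemma}

\pf Suppose that $\xi_1, \dots, \xi_k$ are linearly independent of depth at least $r$, with $k > p - r$. Let $Y^{(i)}$ and $J_i$ be the corresponding subspaces and maps. By Lemma \ref{lem:line}, the determinant and the restriction to $\xi_i^\perp$ are invariant along $J_i Y^{(i)}$. By Lemma \ref{lem:shear}(c), at every $\theta \in \Theta^\circ$,
\begin{equation} \label{eq:Ai}
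\Omega_{\theta + J_i y} = \Omega_\theta \cdot \left( I + (A_{i,\theta} \, y) \xi_i^\top \right),
\end{equation}
where $A_{i,\theta}: Y^{(i)} \to \xi_i^\perp$ is linear. This map is injective. Indeed, if $A_{i,\theta} \, y = 0$, then the whole matrix is invariant along $J_i y$ by Lemma \ref{lem:line}. By continuity it is also constant on the original line $\theta_* + t J_i y$, so $y = 0$.

Fix $\theta \in \Theta^\circ$. The space $\bigcap_j \xi_j^\perp$ has dimension $p - k < r$. So for each $i$ we can choose $y_i \in Y^{(i)}$ such that $w_i = A_{i,\theta} \, y_i$ lies outside it. After a linear change of coordinates, which preserves (\ref{eq:C}), we may assume $\xi_i = e_i$. For $t \in \R^k$, let $P(t)$ be the matrix at $\theta + \sum_i t_i J_i y_i$. Its determinant is constant.

By (\ref{eq:Ai}), varying $t_i$ alone changes only row and column $i$ of $P(t)$. The off-diagonal entries change affinely, and the diagonal entry changes quadratically. Hence
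$$
P(t)[x] = q(x, t_1 x_1, \dots, t_k x_k)
$$
for some quadratic form $q$ on $\R^{p+k}$. This form is non-negative on a dense set, so it is a sum of squares. Thus $P(t) = \Lambda (t)^\top \Lambda (t)$ for a rectangular matrix $\Lambda (t) = \Lambda_0 + \sum_i t_i z_i e_i^\top$.

By the Cauchy--Binet formula, the squares of the maximal minors of $\Lambda (t)$ have a constant positive sum. Each minor is a bounded polynomial, and hence constant. So the column space of $\Lambda (t)$ does not depend on $t$, and $z_i = \Lambda_0 w_i'$ for some $w_i' \in \R^p$. We obtain
$$
P(t) = P(0) \cdot \Big( I + \sum_i t_i w_i' e_i^\top \Big), \qquad \det \Big( I + \sum_i t_i w_i' e_i^\top \Big) = 1 \mbox{ for all } t.
$$
The second identity says that all principal minors of the matrix $((w_i')_j)_{i,j \leq k}$ vanish. In particular $(w_i')_i = 0$, so $w_i' = w_i$ by the uniqueness in Lemma \ref{lem:shear}(a).

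Draw an arrow $i \to j$ on $\{1, \dots, k\}$ whenever $(w_i)_j \neq 0$. By the choice of the $y_i$, every vertex has an outgoing arrow, so there is a directed cycle. The vertices of a shortest cycle carry no other arrows among themselves. The corresponding principal minor is therefore, up to sign, a product of non-zero entries. This is a contradiction. \epf

We now prove the theorem. Suppose that the lift represents the model of a paired DAG $G$ with pairs $B_1, B_2, \dots$. Let $B_j = \{a,b\}$ with $2j < p$. Then $M_G \subseteq H(a,b \mid B_1 \cup \dots \cup B_{j-1})$. Also, $M_G$ contains $I \cdot (I + y (e_a \pm e_b)^\top)$ for every $y$ supported on the $p - 2j$ later vertices. By Lemma \ref{lem:v}, both $e_a + e_b$ and $e_a - e_b$ have depth at least $p - 2j$. The same holds for all earlier pairs, so
$$
U_{p - 2j} \supseteq \mbox{span} \{e_v: \; v \in B_1 \cup \dots \cup B_j\}.
$$
By Lemma \ref{lem:depth}, this is an equality. The spaces $U_r$ depend only on the lift, so the lift determines $G$. This proves (i).

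If the lift represented the models of all DAGs with two arrows $a \to c \leftarrow b$, then every vector $e_a \pm e_b$ would have depth at least $1$ by Lemma \ref{lem:v}. This would give $U_1 = \R^p$, contrary to Lemma \ref{lem:depth}. This proves (ii). \epf

\end{document}
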